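# Mean Field Games on the Torus for Agents Who Observe the Empirical Measure but Not Their Own State

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean field game with individual-state partial observations, each agent acts on the mean field and on a filter for its own state. In a finite population the mean field is the empirical measure, and the agent's hidden state is one of its atoms. We ask whether an agent who observes this measure can find itself in it. For $N$ diffusions on the $d$-dimensional torus with unit noise, smooth data and bounded controls, the answer depends on $d$. If $d=1$, the conditional law of an agent's state given the empirical measure flow and all $N$ sensors is within $C/\sqrt N$ of the agent's own Zakai filter, in root mean square $H^{-1}$ distance. The rate is sharp, and $C$ is independent of time and of the strategies. When the agents are coupled only through their costs, it follows that mean field control laws are $C/\sqrt N$-Nash for the time-averaged cost, on every horizon $T\ge1$, against deviations using all this information. If $d\ge2$, again with cost coupling, they remain approximately Nash for $T\le c\log N$. For $T\gg\log N$, however, a deviating agent asymptotically attains the completely observed value, and solutions of the completely observed game generate approximate equilibria.

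## 1. Introduction

Mean field game (MFG) theory [10, 14] produces control laws that depend on an agent's own state and on the mean field. With completely observed states, these laws remain approximate Nash equilibria when a deviating agent may watch the whole population [13].

Şen and Caines [18] studied nonlinear MFG in which an agent observes its own scalar state through a noisy sensor, so that the state is replaced by its conditional density. Their $\epsilon$-Nash theorem concerns a fixed horizon and deviations that are Lipschitz functions of the filters of all agents. Related models include the linear quadratic case [9], discrete time [17] and agents without perfect recall [20]. As far as we know, this literature does not consider a deviating agent who observes the empirical measure exactly.

That observation has a special role under partial observations. The empirical measure is an anonymous list of states, one of which is the state the agent is trying to estimate. The agent can compare the list with its sensor. Since it controls the hidden state, it can also move in a recognizable pattern and look for the atom that responds. We ask whether the empirical measure thereby makes the partially observed game a completely observed one.

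We answer this for smooth models on the torus $\mathbb T^d$ with unit noise and bounded controls. The main result, Theorem 4.2, gives a negative answer for $d=1$. At all times and under all strategies, the empirical measure and the other agents' sensors move an agent's filter by only $O(N^{-1/2})$, beyond the effect of the measure on the drift. Drift coupling of any strength is allowed.

Our equilibrium results assume that the agents are coupled only through their costs. For $d=1$, Theorem 5.2 gives the sharp $O(N^{-1/2})$-Nash property uniformly in the horizon, with no regularity assumption on the control laws or the deviations. For $d\ge2$, Theorems 5.2, 5.3 and 7.1 show that the partially observed game gives way to the completely observed game on the time scale $\log N$.

Several earlier results are close in spirit. Kunisky and Niles-Weed [12, §1.3] point out that collisions obstruct the tracking of unlabelled Brownian particles in one dimension. We need a quantitative statement that also covers labelled sensors and adaptive probing over unbounded times. The static fact that a large unordered sample says little about one designated member goes back to compound decision theory [8]. The bounds of Han and Niles-Weed [7] for that problem depend on divergences between the individual laws, and for path laws these grow with the horizon. Bayraktar, Ekren, He and Zhang [4] compare a controlled Zakai filter with weighted particles at rate $N^{-1/2}$ on a fixed horizon, allowing the control to see all particles. Our Lemma 3.2 is a path-space variant of their estimate.

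The proof has three technical steps. We first prove a law of large numbers for weighted paths when the weights involve a control that depends on all the paths. We next exchange the paths of two agents between two collisions, using the switching principle of Karlin and McGregor [11]. This shows that an agent's path satisfies the bridge identities of its own filter up to $O(N^{-1/2})$. Finally, we write the filtering error as a geometrically convergent sum of such identities. The advantage of local exchanges over exchanges of whole paths is familiar from conditional particle filters [1, 15], and the geometric decay comes from the usual contraction argument for filter stability [2]. For $d\ge2$ we use Shannon's random coding [19].

Section 2 describes the game, and Section 3 develops the filtering estimates that hold in every dimension. Section 4 proves the main result. Section 5 treats the $\epsilon$-Nash property, Section 6 gives examples, and Section 7 makes the comparison with the completely observed game. Section 8 concludes.

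We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\langle\mu,F\rangle=\int F\,d\mu$ and $f[x,\mu]=\int f(x,x')\mu(dx')$, and similarly $L[x,u,\mu]$. The heat kernel of $\frac12\Delta$ is $q_t(x,x')$. The norm of $H^m(\mathbb T^d)$ is $\|\cdot\|_m$; Dirac masses form a bounded subset of $H^{-d}$. For a Hilbert space valued random variable $X$, $\|X\|_{L^r}$ is the $L^r$ norm of $\|X\|$. The positive constants $C,c$ depend only on the model data, and never on $N$, $T$ or the strategies.

## 2. Mean Field Games with an Observed Empirical Measure

Consider $N\ge2$ agents with states $z_i\in\mathbb T^d$, observations $y_i$ and empirical measure $\mu^N_t=\frac1N\sum_j\delta_{z_j(t)}$. On $[0,T]$,

$$
dz_i=b_i(t,z_i)\,dt+dw_i,\qquad dy_i=h(z_i)\,dt+d\nu_i,\qquad b_i(t,x):=f[x,\mu^N_t]+u_i(t),\tag{2.1}
$$

where $y_i(0)=0$ and the $w_i,\nu_i$ are independent standard Brownian motions. Agent $i$ chooses $u_i(t)\in U$ to minimize

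$$
J_i^N(u)=\frac1T\,\mathbb E\int_0^TL[z_i(t),u_i(t),\mu^N_t]\,dt .
$$

The following assumptions hold throughout.

- **(A0)** The initial states are independent, with a common smooth positive density $p_0$.
- **(A1)** $U\subset\mathbb R^d$ is compact and has at least two points.
- **(A2)** The drift $f$ and the possibly vector valued sensor $h$ are smooth. The cost $L(x,u,x')\ge0$ and all its derivatives in $(x,x')$ are jointly continuous.

In Sections 5–7 only, we also assume that the coupling is through the cost.

- **(A3)** $f(x,x')=f(x)$.

Each agent has an independent uniform seed $\omega_i$ for randomization. We use three classes $\mathcal U^p_i\subset\mathcal U^m_i\subset\mathcal U^c$ of $U$-valued progressively measurable controls. Private controls, in $\mathcal U_i^p$, use $\omega_i$ and the past of $y_i$. Controls in $\mathcal U_i^m$ also use the past of $\mu^N$. Controls in $\mathcal U^c$ use

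$$
\mathcal G_t=\sigma\{\omega_j,\ y_j(s),\ \mu^N_s:\ 1\le j\le N,\ s\le t\}.
$$

The system is defined by a change of measure. Let $\mathcal F_t$ be the canonical filtration of all seeds, states and observations. Under the reference measure $\tilde P$ these are independent, the $z_i$ are Brownian motions with initial density $p_0$, and the $y_i$ are standard Brownian motions. For a path $\xi$ put

$$
\Lambda^i_{s,t}(\xi)=\exp\Big\{\int_s^tb_i(r,\xi_r)\cdot d\xi_r+\int_s^th(\xi_r)\cdot dy_i(r)-\frac12\int_s^t\big(|b_i(r,\xi_r)|^2+|h(\xi_r)|^2\big)dr\Big\}.
$$

For any profile of controls in $\mathcal U^c$, Girsanov's theorem shows that (2.1) holds under

$$
dP=\prod_{i=1}^N\Lambda^i_{0,T}(z_i)\,d\tilde P .\tag{2.2}
$$

Under (A3), the *generic agent* is this system with a single agent. For a continuous deterministic flow $\mu=(\mu_t)$ its cost is

$$
J(u;\mu)=\frac1T\,\mathbb E\int_0^TL[z(t),u(t),\mu_t]\,dt .
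$$

Let $v^{po}(\mu)$ be the infimum over private controls, and $v^{co}(\mu)$ the infimum over controls that also observe $z$. A *solution of the partially observed MFG* is a private control $u^o$ whose flow of state laws $\mu$ satisfies $J(u^o;\mu)=v^{po}(\mu)$. A *solution of the completely observed MFG* is a Borel feedback $a^*(t,x)$ with the same property for $v^{co}$.

## 3. Nonlinear Filtering in the Finite Population

Fix any profile in $\mathcal U^c$. The exact filter of agent $i$ is

$$
\pi_i(t)=P\big(z_i(t)\in\cdot\mid\mathcal G_t\big).
$$

Its individual filter $\varphi_i(t)$ is the normalization of the solution of the Zakai equation

$$
d\tilde\varphi_i=\big(\tfrac12\Delta\tilde\varphi_i-\operatorname{div}(b_i\tilde\varphi_i)\big)dt+\tilde\varphi_i\,h\cdot dy_i,\qquad\tilde\varphi_i(0)=p_0.\tag{3.1}
$$

This is the filter of [18] with the realized mean field in the drift. It makes no use of the fact that $z_i(t)$ is an atom of $\mu^N_t$. From now on we take $i=1$ and write $n=N-1$.

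### 3.1. The fundamental solution

We use the robust form of the filter [3, Chapter 5]. Fix a window $[\tau,\tau']$ and put $Y_r=y_1(r)-y_1(\tau)$. For $s<t$ in the window, integration by parts gives

$$
\hat\Lambda_{s,t}(\xi):=e^{Y_s\cdot h(\xi_s)}\Lambda^1_{s,t}(\xi)e^{-Y_t\cdot h(\xi_t)}
=\exp\Big\{\int_s^t\hat b\cdot d\xi+\int_s^t\big(\hat c-\tfrac12|\hat b|^2\big)dr\Big\},
$$

where

$$
\hat b=b_1-\nabla(Y\cdot h),\qquad \hat c=\tfrac12\big(|\hat b|^2-|b_1|^2-|h|^2-\Delta(Y\cdot h)\big).
$$

This expression makes sense when $(b_1,y_1)$ is frozen and $\xi$ is an auxiliary Brownian motion. Let $\hat K_{s,t}(x,x')$ be the fundamental solution associated with $\frac12\Delta+\hat b\cdot\nabla+\hat c$, and set

$$
K_{s,t}(x,x')=e^{-Y_s\cdot h(x)}\hat K_{s,t}(x,x')e^{Y_t\cdot h(x')}.
$$

By the Feynman–Kac formula, $\int K_{s,t}(x,x')F(x')dx'$ is the Wiener mean of $\Lambda^1_{s,t}(\xi)F(\xi_t)$ given $\xi_s=x$. Hence $K$ does not depend on the window, $K_{s,t}=K_{s,r}K_{r,t}$, and $\tilde\varphi_1(t)=p_0K_{0,t}$.

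**Lemma 3.1.** *There is a constant $C_0$, and for each $\delta\in(0,1)$ a constant $C_\delta\ge2$, with the following property. Let $\tau'-\tau\le1$ and*

$$
\Xi=\Xi(\tau,\tau'):=C_\delta\exp\big(C_0\sup\nolimits_{[\tau,\tau']}|Y|^2\big).
$$

*For $s,t$ in the window with $t-s\ge\delta$, both $K_{s,t}$ and $\hat K_{s,t}$ take values in $[\Xi^{-1},\Xi]$. The derivatives of $K$ of order at most one in each of $x,x'$ are bounded by $\Xi$. So are the weak derivatives of $\hat K$ of order at most one in each of $s,t,x,x'$.*

*Proof.* Write $\bar Y=\sup|Y|$. Multiplication by $\hat b$ and by $\hat c$ acts on each $H^m$, $m\in\mathbb Z$, with norms at most $C_m(1+\bar Y)$ and $C_m(1+\bar Y^2)$. Solutions of the forward equation therefore satisfy

$$
\tfrac d{dt}\|v\|_m^2+\tfrac12\|v\|_{m+1}^2\le C_m(1+\bar Y^2)\|v\|_m^2 .
$$

They gain one derivative in time $r\le1$ at a cost $Cr^{-1/2}e^{C\bar Y^2}$. By iteration, $\hat K_{s,t}$ maps $H^{-d-3}$ to $H^{d+3}$ with norm at most $C_\delta e^{C\bar Y^2}$, where $C$ is independent of $\delta$. This bounds the spatial derivatives up to order three in each variable. The forward and backward equations then bound the mixed time derivatives.

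For the lower bound, lift to $\mathbb R^d$ and retain only the Brownian bridge from $x$ to the nearest lift of $x'$. The time integral of the absolute value of its drift has bounded mean. Thus the bridge mean of $\log\hat\Lambda_{s,t}$ is at least $-C(1+\bar Y^2)$, and Jensen's inequality applies. The bounds for $K$ follow after enlarging the constants. ∎

The process $Y$ is a Brownian motion plus a bounded drift. We may therefore fix, once and for all, $\delta\le1/7$ so small that

$$
\mathbb E\big[\Xi(\tau,\tau')^{216}\mid\mathcal F_\tau\big]\le C\qquad\text{whenever }\tau'-\tau\le7\delta .\tag{3.2}
$$

By Jensen's inequality, also $\mathbb E[\Xi^{-2}\mid\mathcal F_\tau]\ge c$.

### 3.2. A law of large numbers for weighted paths

We shall use agents $2,\dots,N$ as an importance sample for the filter of agent 1. The weights contain $b_1$, which may depend on the entire sample, so the terms are not independent.

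Fix a window $[\tau,\tau']$ of any length $\ell$, and put

$$
\Lambda=\Lambda^1_{\tau,\tau'}(z_1),\qquad dQ=\Lambda^{-1}dP\ \text{ on }\mathcal F_{\tau'},\qquad
\mathcal H_t=\mathcal F_t\vee\sigma\{z_1(s),y_1(s):s\le\tau'\}.
$$

Under $Q$, the pair $(z_1,y_1)$ is Brownian on the window. The $(w_j,\nu_j)$, $j\ge2$, are independent $(Q,\mathcal H)$-Brownian motions there. To see this, note that $(z_j,y_j)_{j\ge2}$ is $\mathcal H$-Brownian under $\tilde P$, and apply Girsanov's theorem in $\mathcal H$. Independent auxiliary variables may be adjoined to $\mathcal H_\tau$.

Let $\mathcal H_*\subset\mathcal H_\tau$ be a $\sigma$-field. Give the agents $j\ge2$ finite-dimensional $\mathcal H_\tau$-measurable *marks* that are i.i.d. and independent of $\mathcal H_*$ under $Q$. Let $\xi_j$ consist of the mark and the increments of $z_j$ on the window. Let $W$ be the law of a mark and an independent Brownian motion.

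Consider functionals $\Phi_j(\xi)$ with values in a separable Hilbert space, and nonanticipating functionals $\chi_j(r,\xi)$ whose values are zero or Dirac masses on $\mathbb T^d$. Both may depend on $\mathcal H_*$-measurable parameters. Put

$$
a_j(r,\xi)=\langle\chi_j(r,\xi),b_1(r,\cdot)\rangle,\qquad
\mathcal E_j(t,\xi)=\exp\Big\{\int_\tau^ta_j\cdot d\xi-\frac12\int_\tau^t|a_j|^2dr\Big\}.
$$

If the $\Phi_j$ depend on the path only up to time $t$, define

$$
e_t(\Phi)=\frac1n\sum_{j=2}^N\Big\{\frac{\mathcal E_j(t,\xi_j)}{\Lambda^j_{\tau,t}(z_j)}\Phi_j(\xi_j)-\int\mathcal E_j(t,\xi)\Phi_j(\xi)\,W(d\xi)\Big\}.
$$

In the last integral, $b_1$ and the parameters are frozen at their realized values. We call this integral the *frozen mean*.

**Lemma 3.2.** *With a constant independent of the Hilbert space and of the functionals,*

$$
\|e_{\tau'}(\Phi)\|_{L^4(Q)}\le\frac{Ce^{C\ell}}{\sqrt N}\max_j\|\Phi_j\|_{L^8(Q\otimes W)}.
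$$

*Proof.* On an extension of the space, represent the marks as functions of independent Brownian motions on $[\tau-1,\tau]$. Start the filtration from $\mathcal H_*$, and set all drifts, sensors and $\chi_j$ to zero on that interval. This reduces the lemma to the case without marks.

Let $\kappa(t)$ be the supremum of $\|e_t(\Phi)\|_{L^4(Q)}$ over all separable Hilbert spaces and all families, depending on the path up to $t$, with $\max_j\|\Phi_j\|_{L^8}\le1$. Under $Z_jQ$, where $Z_j=1/\Lambda^j_{\tau,\tau'}(z_j)$, the path $\xi_j$ is Brownian and independent of $\mathcal H_\tau$. Hölder's inequality therefore gives $\kappa(t)<\infty$.

Take such a family and write its Wiener martingales as

$$
\Phi_j(r)=\Phi_j(\tau)+\int_\tau^rG_j\cdot d\xi .
$$

The weight $V_j(r)=\mathcal E_j(r,\xi_j)/\Lambda^j_{\tau,r}(z_j)$ satisfies

$$
dV_j=V_j\big\{(a_j-b_j(r,z_j))\cdot dw_j-h(z_j)\cdot d\nu_j\big\}.
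$$

Since $d\xi_j=b_j\,dr+dw_j$, Itô's formula gives

$$
d\big(V_j\Phi_j(r)\big)=V_j\,a_j\cdot G_j\,dr+dM_j,
$$

where $M_j$ is a stochastic integral with respect to $(w_j,\nu_j)$. Likewise, the frozen mean of $\Phi_j(r)$ has derivative $\int\mathcal E_j(r)\,a_j\cdot G_j\,dW$. Subtracting, we obtain

$$
e_t(\Phi)=\frac1n\sum_jM_j(t)+\int_\tau^t\big\langle e_r(\Phi'_r),b_1(r,\cdot)\big\rangle\,dr,\qquad
\Phi'_{j,r}:=\chi_j(r)\otimes G_j(r).\tag{3.3}
$$

Here $\chi_j$ is regarded as an element of $H^{-d}$, and $b_1$ is bounded in $H^d$.

The bracket of $M_j$ is at most $C\sup V_j^2\,S_j(\xi_j)$, where $S_j=\int\|G_j\|^2dr+\ell\sup_r\|\Phi_j(r)\|^2$. The Doob and Burkholder–Davis–Gundy (BDG) inequalities give $\|S_j\|_{L^4(Q\otimes W)}\le C(1+\ell)$. Hence

$$
\mathbb E_Q\langle M_j\rangle_t^2\le C\,\mathbb E_Q\big[Z_jS_j(\xi_j)^4\big]^{1/2}\,\mathbb E_Q\big[Z_j^{-1}\sup V_j^8\big]^{1/2}\le Ce^{C\ell}.
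$$

The $M_j$ are strongly orthogonal. By BDG, the first term of (3.3) has $L^4$ norm at most $B:=Ce^{C\ell}n^{-1/2}$.

Now divide the window into equal intervals $[r_{i-1},r_i]$ of length $\ell_0$. On the $i$th interval,

$$
e_r(\Phi'_r)=\mathbb E_Q\big[e_{r_i}(\Phi'_r)\mid\mathcal H_r\big],
$$

because $V_j$ and the frozen $\mathcal E_j$ are martingales. Regard $(\Phi'_{j,r})_{r\in[r_{i-1},r_i]}$ as a single functional with values in an $L^2(dr)$ space. By BDG, its $L^8$ norm is at most $C$. The dual Doob inequality states that

$$
\Big\|\int\mathbb E_Q[X_r\mid\mathcal H_r]\,dr\Big\|_{L^2}\le2\Big\|\int X_r\,dr\Big\|_{L^2}\qquad(X\ge0).
$$

Apply it with $X_r=\|e_{r_i}(\Phi'_r)\|^2$ and use the Cauchy–Schwarz inequality in $r$. The $i$th interval then contributes at most $C\sqrt{\ell_0}\,\kappa(r_i)$ to the $L^4$ norm of (3.3).

Using at most $C(1+\ell)$ intervals, we can make $C\sqrt{\ell_0}\le\frac12$. Then $\kappa(r_k)\le B+\frac12\sum_{i=1}^k\kappa(r_i)$, and so $\kappa(r_k)\le2^kB$. ∎

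### 3.3. Approximation on short horizons

**Theorem 3.3.** *Assume (A0)–(A2). In every dimension, for every profile in $\mathcal U^c$,*

$$
\mathbb E\|\pi_i(t)-\varphi_i(t)\|_{-d}^2\le Ce^{Ct}/N .
$$

*Proof.* Use the window $[0,t]$, and put

$$
R_j=\frac{\Lambda^1_{0,t}(z_j)}{\Lambda^j_{0,t}(z_j)},\qquad\eta=\frac1n\sum_{j\ge2}R_j\delta_{z_j(t)}.
$$

Apply Lemma 3.2 with $\mathcal H_*=\sigma(z_1,y_1)$, with marks $z_j(0)$, and with $\chi_j$ the Dirac mass at the current position. The functional $\Phi_j$ is the terminal Dirac mass multiplied by the factor of $\Lambda^1_{0,t}$ that contains $h$. The frozen mean is $\tilde\varphi_1(t)$, so

$$
\|\eta-\tilde\varphi_1(t)\|_{L^4(Q)}\le Ce^{Ct}N^{-1/2}\quad\text{in }H^{-d}.
$$

Let $F$ be a bounded $\mathcal G_t$-measurable element of $H^d$. Put $\rho=\langle\tilde\varphi_1(t),1\rangle$ and $\psi=(F(z_1(t))-F)/\rho$. Exchanging the entire paths $z_1$ and $z_j$ preserves $\tilde P$ and all $\mathcal G_t$-measurable variables. By (2.2), it also preserves $R_j\,dP/d\tilde P$ on $\mathcal F_t$. It changes the sign of $\psi(z_j(t))$, so $\mathbb E\langle\eta,\psi\rangle=0$. Consequently,

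$$
\big|\mathbb E\langle\pi_1(t)-\varphi_1(t),F\rangle\big|
=\big|\mathbb E\langle\tilde\varphi_1(t)-\eta,\psi\rangle\big|
\le C\|F\|_{L^2}\,\|\Lambda^{1/4}\rho^{-1}\|_{L^4}\,\|\eta-\tilde\varphi_1(t)\|_{L^4(Q)} .
$$

By (3.1), $\rho$ is the stochastic exponential of $\int\langle\varphi_1,h\rangle\cdot dy_1$. The middle norm is therefore at most $e^{Ct}$. Take $F$ to be the Riesz representative of $\pi_1(t)-\varphi_1(t)$. ∎

## 4. Analysis of the System with Scalar States

Let $d=1$. It suffices to estimate the filter at an arbitrary terminal time $T\ge0$.

To avoid boundary cases, we extend the system to all real times. Replace $h$ by $h\mathbf 1_{[0,T]}(t)$, and set $b_j=0$ for $t>T$ and for $t<-1$. On $[-1,0]$ give every agent the drift

$$
\frac1{m_t(x)}\Big(\frac12\partial_xm_t(x)-\int_0^x(p_0(x')-1)\,dx'\Big),\qquad m_t=-t+(1+t)p_0 .
$$

Its forward equation is solved by $m_t$, so it carries the uniform density to $p_0$. Under $\tilde P$ the states are now independent stationary Brownian motions, and $dP/d\tilde P=\prod_j\Lambda^j_{-1,T}(z_j)$.

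The law under $P$ on $[0,T]$ is unchanged, and we keep the original $\sigma$-field $\mathcal G_T$. We set $\tilde\varphi_1(t)=1$ for $t\le-1$ and propagate it by $K$. Lemmas 3.1 and 3.2 hold with the same proofs, with $Y_r=\int_\tau^r\mathbf 1_{[0,T]}\,dy_1$. We take $\delta$ small enough that (3.2) holds for the extended system too. Put

$$
t_k=T+k\delta,\qquad K_k=K_{t_k,t_{k+1}},\qquad\Xi_k=\Xi(t_k,t_{k+1}).
$$

On a product of intervals and circles, let $H_\otimes$ be the Hilbert tensor product of the one-dimensional $H^1$ spaces. Its norm involves the derivatives of order at most one in each variable. Point evaluations are uniformly bounded on $H_\otimes$.

### 4.1. Exchange of paths between collisions

Condition (4.1) below says that $g$ has mean zero under the bridges of the individual filter. The proposition shows that $g$ then has nearly zero mean along the true path, even if it is chosen after seeing $\mathcal G_T$.

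**Proposition 4.1.** *Let $k\in\mathbb Z$ and $\mathbf z_j=(z_j(t_{k-1}),z_j(t_k),z_j(t_{k+1}))$. Let $g$ be a $\mathcal G_T$-measurable element of $H_\otimes(\mathbb T^3)$, with finite $L^{3/2}$ norm, such that*

$$
\int K_{k-1}(x_1,x_2)K_k(x_2,x_3)\,g(x_1,x_2,x_3)\,dx_2=0\qquad\text{for all }x_1,x_3.\tag{4.1}
$$

*Then $|\mathbb E\,g(\mathbf z_1)|\le CN^{-1/2}\|g\|_{L^{3/2}}$.*

*Proof.* We use the window $[\tau,\tau']=[t_{k-4},t_{k+3}]$ and the intervals $I=[t_{k-3},t_{k-2}]$ and $I'=[t_{k+2},t_{k+3}]$.

*Step 1: the exchange.* For $j\ge2$ define the collision local time

$$
A^j_t=\lim_{\varepsilon\to0}\frac1{2\varepsilon}\int_\tau^t\mathbf 1\{\operatorname{dist}(z_1(r),z_j(r))<\varepsilon\}\,dr.\tag{4.2}
$$

Adjoin independent exponential variables $\lambda_j,\lambda'_j$ of mean one. Let $\theta_j$ be the first time in $I$ at which $A^j$ has increased by $\lambda_j$ since the start of $I$, with $\theta_j=\infty$ if there is none. Define $\theta_j'$ in the same way from $I'$ and $\lambda_j'$. Let $E_j$ be the event that both times are finite. At each finite one, $z_1=z_j$.

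By the strong Markov property, exchanging the futures of $z_1$ and $z_j$ at either stopping time preserves $\tilde P$. It also leaves $A^j$, $\theta_j$, $\theta_j'$ and $\mu^N$ unchanged, and hence every $\mathcal G_T$-measurable variable, including all the drifts $b_i$. On $E_j$, the composition of the two exchanges swaps $z_1$ and $z_j$ exactly on $[\theta_j,\theta_j']$.

Define

$$
R_j=\mathbf 1_{E_j}\,\frac{e^{\lambda_j+\lambda_j'}}{\delta^2\,q_{\theta_j-\tau}(z_j(\tau),z_j(\theta_j))}\cdot\frac{\hat\Lambda_{\theta_j,\theta_j'}(z_j)}{\Lambda^j_{\tau,\tau'}(z_j)},
$$

$$
X_j=\big(\theta_j,\theta_j',z_j(\theta_j),z_j(\theta_j'),\mathbf z_j\big),\qquad
\eta=\frac1n\sum_{j\ge2}R_j\delta_{X_j}.
$$

On $E_j$, the product $R_j\,dP/d\tilde P$ equals

$$
\Lambda^1_{\theta_j,\theta_j'}(z_1)\,\Lambda^1_{\theta_j,\theta_j'}(z_j)
$$

times factors unchanged by the swap. It is therefore invariant. Consider the random function

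$$
\psi(\theta,\theta',x,x',\mathbf x)=\frac{g(\mathbf z_1)-g(\mathbf x)}{\hat K_{\theta,\theta'}(x,x')}\qquad\text{on }I\times I'\times\mathbb T^5 .
$$

The swap exchanges $\mathbf z_1$ and $\mathbf z_j$, so it changes the sign of $\psi(X_j)$. Thus

$$
\mathbb E\langle\eta,\psi\rangle=0.\tag{4.3}
$$

Each summand is integrable by the Hölder estimate in Step 3.

*Step 2: the frozen mean.* Apply Lemma 3.2 in the dual of $H_\otimes(I\times I'\times\mathbb T^5)$. The marks are $(\lambda_j,\lambda_j')$, and $\mathcal H_*$ is generated by $\mathcal F_\tau$ and by $(z_1,y_1)$ on the window. Take

$$
\chi_j(r)=\mathbf 1_{\{\theta_j<r\le\theta_j'\}}\,\delta_{z_j(r)}.
$$

Then $\mathcal E_j$ is precisely the factor of $\hat\Lambda_{\theta_j,\theta_j'}$ that contains $b_1$. Hence $R_j\delta_{X_j}=\mathcal E_j\Phi_j/\Lambda^j_{\tau,\tau'}(z_j)$ for a functional $\Phi_j$ of the type allowed in the lemma.

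We check that $\|\Phi_j\|_{L^8(Q\otimes W)}\le C$. The heat kernel in $R_j$ is bounded below, since $\theta_j-\tau\ge\delta$. The factors containing $h$, maximized over the two times, have all moments because $y_1$ is Brownian under $Q$. Finally, $\lambda_j+\lambda_j'\le A^j_{\tau'}$ on $E_j$. Since $q_r\le Cr^{-1/2}$ for $r\le1$, the $m$th Wiener moment of each approximation in (4.2) is at most

$$
m!\,C^m\int_{0=r_0<r_1<\dots<r_m<1}\prod_{i=1}^m(r_i-r_{i-1})^{-1/2}\,dr\le\frac{m!\,C^m}{\Gamma(1+m/2)} .
$$

All its exponential moments are thus bounded, uniformly in $\varepsilon$ and in the frozen path $z_1$. The same holds for $A^j_{\tau'}$ by Fatou's lemma.

Integrating over the marks, with the weight $e^{\lambda_j+\lambda_j'}\mathbf 1_{E_j}$, turns evaluation at $(\theta_j,\theta_j')$ into integration against $dA^j_\theta\,dA^j_{\theta'}$ on $I\times I'$. We claim that the frozen mean is the same measure $\bar\eta$ for every $j$, namely

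$$
\langle\bar\eta,\phi\rangle=\frac1{\delta^2}\int_I\int_{I'}\Big[\hat K_{\theta,\theta'}(x,x')\int\phi(\theta,\theta',x,x',\mathbf x)\,B^{x,x'}_{\theta,\theta'}(d\mathbf x)\Big]_{x=z_1(\theta),\,x'=z_1(\theta')}d\theta'\,d\theta.\tag{4.4}
$$

Here $B^{x,x'}_{\theta,\theta'}$ is the probability measure on $\mathbb T^3$ with density

$$
\frac{K_{\theta,t_{k-1}}(x,x_1)\,K_{k-1}(x_1,x_2)\,K_k(x_2,x_3)\,K_{t_{k+1},\theta'}(x_3,x')}{K_{\theta,\theta'}(x,x')} .
$$

To prove the claim, let $\phi$ be continuous and replace $A^j$ by its approximation in (4.2). The density of the Brownian position at time $\theta$ cancels the heat kernel in $R_j$. The Markov property then gives (4.4), with $x$ and $x'$ averaged over the $\varepsilon$-neighbourhoods of $z_1(\theta)$ and $z_1(\theta')$.

Now let $\varepsilon\to0$. The right side converges by continuity of the kernels. On the left, the approximate local times converge uniformly almost surely, and the integrand is continuous in $(\theta,\theta')$. Its supremum has all Wiener moments, so the preceding moment bound gives uniform integrability. This proves (4.4), and Lemma 3.2 yields

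$$
\|\eta-\bar\eta\|_{L^4(Q)}\le CN^{-1/2}.\tag{4.5}
$$

*Step 3: conclusion.* By (4.1), $g$ has mean zero under every $B^{x,x'}_{\theta,\theta'}$. Hence (4.4) gives $\langle\bar\eta,\psi\rangle=g(\mathbf z_1)$. Lemma 3.1 and the quotient rule give $\|\psi\|_{H_\otimes}\le C\Xi^9\|g\|_{H_\otimes}$, where $\Xi=\Xi(\tau,\tau')$. Using (4.3) and Hölder's inequality with $\frac23+\frac1{12}+\frac14=1$, we obtain

$$
|\mathbb E\,g(\mathbf z_1)|=|\mathbb E\langle\bar\eta-\eta,\psi\rangle|
\le C\|g\|_{L^{3/2}}\,\|\Xi^9\Lambda^{1/4}\|_{L^{12}}\,\|\eta-\bar\eta\|_{L^4(Q)} .
$$

The middle norm is bounded, by (3.2) and the Cauchy–Schwarz inequality. Now apply (4.5). ∎

### 4.2. The main result

**Theorem 4.2 (Main Result).** *Assume (A0)–(A2) and $d=1$. There is a constant $C$ such that, for all $N\ge2$, all horizons $T$, all profiles in $\mathcal U^c$ and all $i$,*

$$
\sup_{0\le t\le T}\mathbb E\|\pi_i(t)-\varphi_i(t)\|_{-1}^2\le\frac CN .
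$$

*Proof.* We treat $i=1$ and $t=T=t_0$. Let $F$ be a bounded $\mathcal G_T$-measurable element of $H^1$. Put $\alpha_k=\tilde\varphi_1(t_k)$ and $\rho=\int\alpha_0$. Define backward functions by

$$
\beta_0=F-\langle\varphi_1(T),F\rangle,\qquad\gamma_0=1,\qquad
\beta_k=K_k\beta_{k+1},\qquad\gamma_k=K_k\gamma_{k+1}\quad(k\le-1).
$$

Since $\alpha_{k+1}=\alpha_kK_k$, we have $\int\alpha_k\beta_k=0$ and $\int\alpha_k\gamma_k=\rho$. For $k\le0$ put

$$
D_k(x,x')=\frac{\beta_k(x)\,\alpha_{k+1}(x')}{\rho\,K_k(x,x')},\qquad
d_k=\mathbb E\,D_k\big(z_1(t_k),z_1(t_{k+1})\big).
$$

Each $D_k$ is $\mathcal G_T$-measurable. After time $T$ the state is Brownian, so $K_0=q_\delta$ and $\int\alpha_1=\rho$. Conditioning on $\mathcal F_T$ gives

$$
d_0=\mathbb E\,\beta_0(z_1(T))=\mathbb E\langle\pi_1(T)-\varphi_1(T),F\rangle.\tag{4.6}
$$

The function $g_k(x_1,x_2,x_3)=D_k(x_2,x_3)-D_{k-1}(x_1,x_2)$ satisfies (4.1). Indeed, the integral in (4.1) equals

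$$
\rho^{-1}\big\{(K_{k-1}\beta_k)(x_1)\,\alpha_{k+1}(x_3)-\beta_{k-1}(x_1)\,(\alpha_kK_k)(x_3)\big\}=0 .
$$

Proposition 4.1 therefore gives

$$
|d_k-d_{k-1}|\le CN^{-1/2}\big(\|D_k\|_{L^{3/2}}+\|D_{k-1}\|_{L^{3/2}}\big),\tag{4.7}
$$

with norms taken in $H_\otimes$.

It remains to show that these norms decay geometrically. Put $F_k=\beta_k/\gamma_k$. Then $F_k=P_kF_{k+1}$ for the Markov kernel

$$
P_k(x,x')=\frac{K_k(x,x')\gamma_{k+1}(x')}{\gamma_k(x)}\ \ge\ \Xi_k^{-2}\,\frac{\gamma_{k+1}(x')}{\int\gamma_{k+1}} .
$$

Thus $\operatorname{osc}F_k\le(1-\Xi_k^{-2})\operatorname{osc}F_{k+1}$. Since $\int\alpha_k\gamma_kF_k=0$, it follows that

$$
\|F_k\|_\infty\le\operatorname{osc}F_k\le C\|F\|_1\,\Pi_k,\qquad\Pi_k:=\prod_{m=k}^{-1}(1-\Xi_m^{-2}).
$$

Each $\Xi_m$ is $\mathcal F_{t_{m+1}}$-measurable, and $\mathbb E[\Xi_m^{-2}\mid\mathcal F_{t_m}]\ge c$. Hence $\mathbb E\,\Pi_k^{12}\le\mathbb E\,\Pi_k\le(1-c)^{|k|}$.

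For $k\le-1$, Lemma 3.1 gives

$$
\|\beta_k\|_{C^1}\le C\Xi_k\|F_{k+1}\|_\infty\!\int\!\gamma_{k+1},\qquad
\|\alpha_{k+1}\|_{C^1}\le C\Xi_k\!\int\!\alpha_k,\qquad
\rho\ge\Xi_k^{-1}\!\int\!\alpha_k\int\!\gamma_{k+1}.
$$

The mixed derivatives of $1/K_k$ are bounded by $C\Xi_k^5$. Therefore

$$
\|D_k\|_{H_\otimes}\le C\|F\|_1\,\Xi_k^8\,\Pi_{k+1}.
$$

Also $\|D_0\|_{H_\otimes}\le C\|F\|_1$, because $\alpha_1/\rho=\varphi_1(T)q_\delta$. Hölder's inequality with $\frac23=\frac12+\frac1{12}+\frac1{12}$ now gives

$$
\|D_k\|_{L^{3/2}}\le Ce^{-c|k|}\|F\|_{L^2}.
$$

In particular, $d_k\to0$ as $k\to-\infty$. Summing (4.7) yields $|d_0|\le CN^{-1/2}\|F\|_{L^2}$. In (4.6), take $F$ to be the Riesz representative of $\pi_1(T)-\varphi_1(T)$. ∎

## 5. $\epsilon$-Nash Equilibrium Property of the MFG Control Laws

From now on assume (A3) and $T\ge1$. A profile is *$\epsilon$-Nash* if no agent can lower its cost by more than $\epsilon$ through a deviation in $\mathcal U^c$.

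### 5.1. Comparison with the partially observed value

Write

$$
r_N=N^{-1/2}\quad\text{if }d=1,\qquad r_N=e^{CT}N^{-1/2}\quad\text{if }d\ge2 .
$$

By Theorems 3.3 and 4.2, the root mean square filtering error is at most $Cr_N$.

**Proposition 5.1.** *For every profile in $\mathcal U^c$ and every continuous deterministic flow $\mu$,*

$$
\frac1T\,\mathbb E\int_0^TL[z_1,u_1,\mu_t]\,dt\ge v^{po}(\mu)-Cr_N .
$$

*Proof.* By (2.2), the left side is continuous under convergence of $u_1$ in $dt\otimes d\tilde P$-measure. We may therefore assume that $u_1$ is an adapted step process with values in a finite subset of $U$. We take its grid to contain the points $s_m=(m\delta)\wedge T$.

Restrict the generic agent to the same grid and actions. Let $V(s,p)$ be its optimal total cost on $[s,T]$ under private controls, when $z(s)$ has law $p$. This is a discrete-time partially observed problem with finitely many actions, so Bellman's equation holds and its minimum is attained [5, Chapter 10]. Each $V_m=V(s_m,\cdot)$ is concave, being an infimum of linear functions. Moreover, $V_0(p_0)\ge Tv^{po}(\mu)$.

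We first show, by a concavity argument in the spirit of [16], that

$$
\operatorname{osc}V_m\le C\tag{5.1}
$$

uniformly in the grid, the action set and the horizon. After a block of length $\delta$, the generic agent's filter has a density $\varphi'$ with $\Xi^{-2}\le\varphi'\le\Xi^2$, whatever its initial law and control. Also $\mathbb E\,\Xi^2\le C_1$ and $\mathbb E\,\Xi^{-2}\ge1/C_1$.

Put $\Delta=V_{m+1}(1)-\inf V_{m+1}$, where $1$ is the uniform density. Each of $\varphi'$ and $1$ is a mixture containing the other with weight $\Xi^{-2}$. Concavity gives

$$
\Xi^{-2}\Delta\le V_{m+1}(\varphi')-\inf V_{m+1}\le\Xi^2\Delta .
$$

The mean of the middle term thus lies between $\Delta/C_1$ and $\min(C_1\Delta,\operatorname{osc}V_{m+1})$. By Bellman's equation,

$$
\operatorname{osc}V_m\le\delta\|L\|_\infty+(1-C_1^{-2})\operatorname{osc}V_{m+1}.
$$

On the last block the oscillation is at most $\delta\|L\|_\infty$. This proves (5.1).

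Return to the $N$-agent system and put

$$
X_m=\int_{s_m}^{s_{m+1}}\langle\varphi_1,L[\cdot,u_1,\mu_t]\rangle\,dt+V_{m+1}(\varphi_1(s_{m+1}))-V_m(\varphi_1(s_m)).
$$

The innovation $y_1-\int\langle\pi_1,h\rangle\,dt$ is a $\mathcal G$-Brownian motion. Let $P'$ be the Girsanov transform of $P$ on $\mathcal G_{s_{m+1}}$ that changes the drift of $y_1$ on this block to $\langle\varphi_1,h\rangle$.

On each grid interval, $\varphi_1$ is a fixed nonanticipating functional of its initial value, the action and the increments of $y_1$. Equations with bounded drift and unit noise have unique laws. Under $P'$, therefore, $\varphi_1$ has the same conditional transitions as the generic agent's filter, and Bellman's inequality gives $\mathbb E'X_m\ge0$.

The relative entropy of $P$ with respect to $P'$ is

$$
\frac12\,\mathbb E\int_{s_m}^{s_{m+1}}|\langle\pi_1-\varphi_1,h\rangle|^2dt\le Cr_N^2 .
$$

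By (5.1), $X_m$ ranges over an interval of length at most $C$. Pinsker's inequality gives $\mathbb EX_m\ge-Cr_N$. Summing over at most $CT$ blocks, we obtain

$$
\mathbb E\int_0^T\langle\varphi_1,L[\cdot,u_1,\mu_t]\rangle\,dt\ge Tv^{po}(\mu)-CTr_N .
$$

Replacing $\varphi_1$ by $\pi_1$ changes the left side by at most $CTr_N$ and turns it into the expected total cost. ∎

Let $u^o$ be any private control and $\mu$ its flow of state laws. Define

$$
\operatorname{gap}_N(u^o)=J_1^N(u^o,\dots,u^o)-\inf_{u_1\in\mathcal U^c}J_1^N(u_1,u^o,\dots,u^o).
$$

**Theorem 5.2.** *Assume (A0)–(A3) and $T\ge1$. Then*

$$
\big|\operatorname{gap}_N(u^o)-\big(J(u^o;\mu)-v^{po}(\mu)\big)\big|\le Cr_N .
$$

*In particular, if $d=1$, every solution of the partially observed MFG generates a $CN^{-1/2}$-Nash equilibrium, with $C$ independent of $T$. If $d\ge2$, it generates a $CN^{-1/4}$-Nash equilibrium for $T\le c\log N$.*

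*Proof.* Whatever $u_1$ is, agents $2,\dots,N$ are independent copies of the generic agent using $u^o$. This follows by integrating out agent 1 in (2.2). Hence $\mathbb E\|\mu_t^N-\mu_t\|_{-d}\le CN^{-1/2}$, and

$$
\Big|J_1^N(u_1,u^o,\dots,u^o)-\frac1T\,\mathbb E\int_0^TL[z_1,u_1,\mu_t]\,dt\Big|\le CN^{-1/2}.\tag{5.2}
$$

For private $u_1$ the second term is $J(u_1;\mu)$. This evaluates the cost of $u^o$ and bounds the infimum from above. Proposition 5.1 bounds it from below. ∎

### 5.2. Self-identification in dimension two or more

We use two standard facts about the completely observed problem. First, when $\mu$ is the flow of laws of a controlled agent, the HJB equation has a classical solution and there is an optimal Borel feedback $a^*$ [6, Chapter VI]. The verification argument applies in any filtration for which $w_1$ is Brownian. Thus, for every profile,

$$
\frac1T\,\mathbb E\int_0^TL[z_1,u_1,\mu_t]\,dt\ge v^{co}(\mu).\tag{5.3}
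$$

Second, a diffusion on $\mathbb T^d$ with bounded measurable drift has a time-one transition density bounded below almost everywhere, by the bridge argument in Lemma 3.1. Two diffusions that use the same feedback from time $m$ onward therefore satisfy

$$
\|\operatorname{Law}z(t)-\operatorname{Law}z'(t)\|_{TV}\le Ce^{-c(t-m)}.\tag{5.4}
$$

**Theorem 5.3.** *Assume (A0)–(A3), $d\ge2$ and $T\ge1$. For every private control $u^o$ with flow $\mu$,*

$$
\big|\operatorname{gap}_N(u^o)-\big(J(u^o;\mu)-v^{co}(\mu)\big)\big|\le C\Big(\frac1{\sqrt N}+\frac{\log N}T\Big).
$$

*The same holds if deviations are restricted to $\mathcal U_1^m$.*

*Proof.* By (5.2) and (5.3), it suffices to construct a deviation in $\mathcal U_1^m$ whose cost is at most $v^{co}(\mu)$ plus the stated error. Let $m=\lceil C_2\log N\rceil$ with $C_2$ large. If $m>T$, the claim follows from the boundedness of $L$, so assume $m\le T$.

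Points are polar for Brownian motion when $d\ge2$. Hence no two agents collide under $\tilde P$, or under the equivalent measure $P$. The past of $\mu^N$ then determines the unordered set of the $N$ continuous paths.

Choose two points $\bar a\pm v\in U$ with $v\ne0$. The *probing strategy* of agent $i$ draws independent fair signs $\varsigma^i=(\varsigma^i_1,\dots,\varsigma^i_m)$ from its seed and plays $\bar a+\varsigma^i_kv$ on $[k-1,k)$. At time $m$ it gives each path $z$ the score

$$
S_i(z)=\varsigma^i\cdot X(z),\qquad X_k(z)=\frac v{|v|^2}\cdot\int_{k-1}^k\big(dz-(f(z)+\bar a)\,dt\big).
$$

It selects the path $\hat z$ of highest score, breaking ties by initial position. From then on it plays $a^*(t,\hat z(t))$.

The score $S_i(z_i)$ is Gaussian with mean $m$ and variance $m/|v|^2$. Suppose that agent $j\ne i$ uses a private control up to time $m$, so that its path is independent of $\varsigma^i$. Then $S_i(z_j)$ is the sum of a centred Gaussian of the same variance and a sum of bounded terms with independent random signs. Hoeffding's inequality gives

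$$
P\big(S_i(z_i)\le m/2\big)+P\big(S_i(z_j)\ge m/2\big)\le Ce^{-cm}.\tag{5.5}
$$

For $C_2$ large, agent 1 therefore selects its own path with probability at least $1-C/N$. On that $\mathcal F_m$-measurable event it follows the optimal feedback after time $m$. By (5.4),

$$
\mathbb E\int_0^TL[z_1,u_1,\mu_t]\,dt\le Tv^{co}(\mu)+C(m+T/N).\tag{5.6}
$$

Together with (5.2), this proves the theorem. ∎

## 6. Explicit Examples

**Example 6.1 (the scalar rates are sharp).** Let $d=1$, $f=h=0$, $p_0=1$, $U=[-1,1]$ and $u^o=0$. Exchangeability gives $\pi_1(t)=\mu^N_t$, while $\varphi_1(t)=1$. Hence

$$
\mathbb E\|\pi_1(t)-\varphi_1(t)\|_{-1}^2=\|\delta_0-1\|_{-1}^2/N .
$$

With $L(x,u,x')=1+u\sin2\pi x'$, the control $u^o$ solves the MFG. As in [4, Proposition 3.1], a deviator can exploit the sign of an empirical fluctuation. The control $u_1=-\operatorname{sgn}\langle\mu_t^N,\sin2\pi\cdot\rangle$ gains at least $cN^{-1/2}$ for large $N$, by the central limit theorem.

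**Example 6.2 (the failure for $d\ge2$ is of order one).** Let $U$ be the closed unit ball, and let $\phi:\mathbb T^d\to U$ be smooth and nonconstant. Take any smooth sensor and

$$
L(x,u,x')=|u-\phi(x)|^2+\kappa L_1(x,x'),\qquad0\le L_1\le1,\quad\kappa\ge0,
$$

with $L_1$ smooth. The feedback $\phi$ gives $v^{co}\le\kappa$. Under a private control, the generic agent's filter has density at least $\Xi^{-2}$ at each time $t\ge\delta$. Thus

$$
v^{po}(\mu)\ge c\min_a\int|a-\phi(x)|^2dx=:c_*>0,
$$

uniformly in $T\ge1$, $\mu$ and $\kappa$.

Let $\kappa\le c_*/2$ and $d\ge2$. By Theorem 5.3, no symmetric profile of private controls is $c_*/4$-Nash once $N$ is large and $T\ge C\log N$. In particular, the time-uniform estimate of Theorem 4.2 cannot hold for $d\ge2$, since the proof of Proposition 5.1 would then contradict (5.6).

## 7. Comparison with the Completely Observed MFG

On long horizons in dimension two or more, all agents can identify themselves simultaneously. A deviator who knows their signs can imitate them, but we show that it can mislead only boundedly many of them.

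**Theorem 7.1.** *Assume (A0)–(A3), $d\ge2$ and $T\ge1$. Let $a^*$ be a solution of the completely observed MFG, with flow $\mu$, and put*

$$
\epsilon=C\big(N^{-1/2}+T^{-1}\log N\big).
$$

*There is a symmetric $\epsilon$-Nash profile with $u_i\in\mathcal U_i^m$ under which every agent's cost is within $\epsilon$ of $v^{co}(\mu)$.*

*Proof.* As before, we may assume $m=\lceil C_2\log N\rceil\le T$. Let agents $2,\dots,N$ use the probing strategy followed by $a^*$, and let $u_1\in\mathcal U^c$ be arbitrary.

Each $X_k(z_1)$ is a bounded term plus a Brownian increment. Hence there is a constant $C_3$ with $P(|X(z_1)|^2>C_3m)\le e^{-m}$. Combine this with (5.5) and Hoeffding's inequality. For $C_2$ large, with probability at least $1-C/N$ we have, for all distinct $i,j\ge2$,

$$
S_i(z_i)>\frac m2>S_i(z_j),\qquad|\varsigma^i\cdot\varsigma^j|\le\frac m{8C_3},\qquad|X(z_1)|^2\le C_3m .
$$

On this event, an agent $i\ge2$ can select a wrong path only if it belongs to $A=\{i\ge2:S_i(z_1)\ge m/2\}$. As in the Johnson bound of coding theory, the Cauchy–Schwarz inequality gives

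$$
\frac{|A|^2m^2}4\le|X(z_1)|^2\,\Big|\sum_{i\in A}\varsigma^i\Big|^2\le C_3m^2|A|+\frac{|A|^2m^2}8 .
$$

Hence $|A|\le8C_3$.

On the same event and conditionally on $\mathcal F_m$, the remaining agents $i\ge2$ are independent diffusions with feedback $a^*$. By (5.4),

$$
\mathbb E\|\mu^N_t-\mu_t\|_{-d}\le C\big(N^{-1/2}+e^{-c(t-m)}\big),\qquad t\ge m,
$$

uniformly in $u_1$. Replacing $\mu^N$ by $\mu$ therefore changes $J_1^N$ by at most $C(N^{-1/2}+m/T)$.

By (5.3), every deviation costs at least $v^{co}(\mu)-\epsilon/2$. When agent 1 also probes, all agents use private controls up to time $m$, so (5.6) applies. Its cost is then at most $v^{co}(\mu)+\epsilon/2$. ∎

## 8. Conclusions

For smooth models on the circle, observing the empirical measure and all sensors changes an agent's filter by only $O(N^{-1/2})$, however long the agent waits and however it probes. With cost coupling, the partially observed MFG therefore gives approximate equilibria uniformly in the horizon. In dimension two or more, an agent can identify its own path in time $O(\log N)$, and on much longer horizons its best achievable cost is asymptotically the completely observed value.

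The equilibrium theorems take an MFG solution, or an approximate one, as given, and they use (A3). We have not treated equilibria with drift coupling, noncompact state spaces, or the exact constant in the logarithmic time scale.

## References

[1] C. Andrieu, A. Doucet and R. Holenstein, *Particle Markov chain Monte Carlo methods*, J. R. Stat. Soc. Ser. B, 72 (2010).

[2] R. Atar and O. Zeitouni, *Exponential stability for nonlinear filtering*, Ann. Inst. H. Poincaré Probab. Statist., 33 (1997).

[3] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*, Springer, 2009.

[4] E. Bayraktar, I. Ekren, X. He and X. Zhang, *Quantitative particle approximation for controlled nonlinear filtering*, arXiv:2608.00686, 2026.

[5] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[6] W. H. Fleming and R. W. Rishel, *Deterministic and Stochastic Optimal Control*, Springer, 1975.

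[7] Y. Han and J. Niles-Weed, *Approximate independence of permutation mixtures*, arXiv:2408.09341, 2024.

[8] J. F. Hannan and H. Robbins, *Asymptotic solutions of the compound decision problem for two completely specified distributions*, Ann. Math. Statist., 26 (1955).

[9] M. Huang, P. E. Caines and R. P. Malhamé, *Distributed multi-agent decision-making with partial observations: asymptotic Nash equilibria*, Proc. 17th MTNS, 2006.

[10] M. Huang, R. P. Malhamé and P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst., 6 (2006).

[11] S. Karlin and J. McGregor, *Coincidence probabilities*, Pacific J. Math., 9 (1959).

[12] D. Kunisky and J. Niles-Weed, *Strong recovery of geometric planted matchings*, arXiv:2107.05567, 2021.

[13] D. Lacker, *On the convergence of closed-loop Nash equilibria to the mean field game limit*, Ann. Appl. Probab., 30 (2020).

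[14] J.-M. Lasry and P.-L. Lions, *Mean field games*, Jpn. J. Math., 2 (2007).

[15] A. Lee, S. S. Singh and M. Vihola, *Coupled conditional backward sampling particle filter*, Ann. Statist., 48 (2020).

[16] L. K. Platzman, *Optimal infinite-horizon undiscounted control of finite probabilistic systems*, SIAM J. Control Optim., 18 (1980).

[17] N. Saldi, T. Başar and M. Raginsky, *Approximate Nash equilibria in partially observed stochastic games with mean-field interactions*, Math. Oper. Res., 44 (2019).

[18] N. Şen and P. E. Caines, *Mean field game theory for agents with individual-state partial observations*, arXiv:1708.07171, 2017; see also *Mean field games with partial observation*, SIAM J. Control Optim., 57 (2019).

[19] C. E. Shannon, *A mathematical theory of communication*, Bell System Tech. J., 27 (1948).

[20] X. Zhang, X. Zhang and W. Yao, *Partially observed mean field games without perfect recall: optimality conditions and equilibria*, arXiv:2609.00880, 2026.
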